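# Data Processing for Capacity Singles Out α-Leakage among Symmetric, Normalized Kolmogorov–Nagumo Leakages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the leakage capacity of a channel also bounds the leakage about every secret correlated with its input. We consider any prior vulnerability that is continuous, monotone under majorization, and equal to $1/n$ on the uniform distribution on $n$ points. Posterior vulnerabilities are averaged by an arbitrary Kolmogorov–Nagumo mean. We prove that the resulting capacity satisfies the pre-processing inequality on all finite channels if and only if the leakage is $\alpha$-leakage, that is, Arimoto mutual information, for some $\alpha\in(0,\infty]$. It is even enough to require that repeating a row of a channel matrix never changes the capacity. Within this class, the result characterizes Rényi entropy and Arimoto's conditional entropy together, without assuming additivity, a chain rule or convexity. It also gives the exact range of validity, for the probability gain function, of a recently claimed equivalence between generalized maximal leakage and generalized capacity.

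## I. Introduction

Quantitative information flow (QIF) models a system as a channel $C$ from a secret $X$ to an observation $Y$. Leakage compares the vulnerability of $X$ before and after $Y$ is seen [2], [3]. Since the prior is rarely known, one maximizes over it and obtains a *capacity* [4].

Many vulnerabilities are available. The axioms of [5] allow every continuous convex function of the prior. The core-concave framework [6] and the threat model of Zarrabian and Sadeghi [1] also allow the adversary to average with a nonlinear Kolmogorov–Nagumo mean.

Information theory has developed a second threat model, in which the adversary wants an unknown secret $U$ with $U-X-Y$. This gives maximal leakage [7], maximal $\alpha$-leakage [8], and their extensions [9], [10]. For $\alpha$-leakage the two models agree: maximizing over the prior and over $U$ returns the capacity for $X$ itself [8], [11], [12].

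### A. Motivation and Earlier Work

A central question of [1] is whether $U$ is ever needed. Theorem 3 of [1] asserts that it is not, for any gain function and any pair of means. The question matters because, when $U$ is not needed, one finite-dimensional optimization certifies a channel against all correlated secrets. We will see that the assertion fails in general. Our main result is that, among symmetric normalized measures, it *characterizes* $\alpha$-leakage.

This is also a new kind of characterization of Rényi entropy. The characterizations known to us prescribe how entropy behaves on independent pairs.

- Rényi [13] and Daróczy [14] combine additivity with a mean-value form.
- Leinster [15] combines a modularity axiom with additivity for a uniform factor.
- Additivity and monotonicity under majorization give the mixtures of Rényi entropies [16], [17].
- Rubboli, Haapasalo and Tomamichel [18] classify all additive conditional entropies. These form an infinite-dimensional family, in which Arimoto's definition is one choice among many.

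Without additivity, monotonicity axioms have mostly produced large classes. Post-processing gives all core-concave entropies [6], [20], and Lazarev's structural axiom isolates the Rényi family only after product additivity is added [19].

The closest exception is the theorem of Jiao, Courtade, Venkat and Weissman [21]. For ordinary expected loss on at least three symbols, a data-processing axiom on the secret, imposed *at each prior*, forces Shannon mutual information. We impose data processing only on the *maximum over priors* and allow any Kolmogorov–Nagumo mean. Exactly the Arimoto family survives.

### B. Contributions and Organization

All positive results concern the *admissible* measures of Definition 1. These are continuous, monotone under majorization, normalized on uniform distributions, and averaged by a Kolmogorov–Nagumo mean.

1. Section III gives small channels on which repeating a row increases the capacity.
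2. Section IV states the characterization (Theorem 1). It then identifies the means for which [1, Thm. 3] holds with the probability gain, and shows that data processing at each prior leaves only Shannon mutual information.
3. Section V proves the characterization. The hypothesis only equates two maxima, so it gives no functional equation directly. We extract one from channels that reveal a cell of a random balanced partition.
4. Section VI shows that neither the normalization nor the mean form can be dropped. Section VII concludes.

## II. Background

All alphabets are finite, and $u_n$ is the uniform distribution on $n$ points. A channel is a row-stochastic matrix. A *hyper* $\Delta=(p_y,\delta^y)_y$ is a finite family of distributions $\delta^y$ with positive weights $p_y$ summing to one. A prior $\pi$ and a channel $C$ produce the hyper $[\pi,C]$ of posteriors.

### A. Generalized Vulnerability, Leakage and Capacity

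For continuous, strictly monotone $h$, the Kolmogorov–Nagumo mean is
$$M^h_p(t)=h^{-1}\Big(\sum_i p_i\,h(t_i)\Big).$$
Terms of weight zero are omitted. Such a mean is strictly increasing in each argument of positive weight, and it can be computed in stages as a mean of means. We write $P^r_p$ for the power mean of order $r$, with $P^0$ the geometric mean and $P^\infty$ the maximum.

We use two classical facts [23, Thms. 83 and 84].

- **(M1)** Two generators give the same mean on an interval if and only if each is an affine image of the other.
- **(M2)** A Kolmogorov–Nagumo mean on $(0,\infty)$ with $M_p(\lambda t)=\lambda M_p(t)$ for all positive $p,t,\lambda$ is a power mean of finite order.

**Definition 1.** Let $V$ be a real function on finite distributions, and let $h:(0,1]\to\mathbb R$ be continuous and strictly monotone. The pair $(V,h)$ is *admissible* if:

- **CNTY:** $V$ is continuous on each simplex.
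- **MAJ:** $V(\pi)\le V(\pi')$ whenever $\pi'$ majorizes $\pi$, after padding with zeros.
- **NORM:** $V(u_n)=1/n$ for every $n$.

Its posterior vulnerability, leakage and capacity are
$$\widehat V[\Delta]=M^h_p\big((V(\delta^y))_y\big),\qquad \mathcal L(\pi,C)=\log\frac{\widehat V[\pi,C]}{V(\pi)},\qquad \mathcal L(\forall,C)=\max_\pi\mathcal L(\pi,C).$$

By MAJ, $V$ ignores labels and zero entries. Every convex or quasi-convex function that ignores these satisfies MAJ. On $n$ points we have $1/n\le V\le1$. Hence $\mathcal L(\pi,C)$ is continuous in $\pi$, and the maximum is attained. Up to a constant factor in $V$, NORM says that the noiseless channel on $n$ symbols has capacity $\log n$.

In entropy language, $H(X)=-\log V$ and $H(X|Y)=-\log\widehat V$. Replacing $h$ by $-h$ changes nothing, so we take $h$ increasing.

**Definition 2** (cf. [1]). The *generalized maximal leakage* $\mathcal L^U(C)$ is the supremum of the leakage about $U$, over all priors on $X$ and all $U$ with $U-X-Y$. Writing $R=p_{X|U}$,
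$$\mathcal L^U(C)=\sup_R\mathcal L(\forall,RC).$$

### B. The α-Based Measures

For $\alpha\in(0,\infty]$, put $\rho=1-1/\alpha\in(-\infty,1]$. Let $f_\alpha(t)=t^\rho/\rho$, with $f_1=\log$. Define
$$V_\alpha(\pi)=P^{\alpha-1}_\pi(\pi)=e^{-H_\alpha(\pi)},\qquad \widehat V_\alpha[\Delta]=P^\rho_p\big((V_\alpha(\delta^y))_y\big).$$
Here $H_\alpha$ is Rényi entropy, and $-\log\widehat V_\alpha$ is Arimoto's conditional entropy. The pair $(V_\alpha,f_\alpha)$ is admissible, and its leakage is $\alpha$-leakage [1], [8].

The *escort* of $\pi$ is the distribution $w_x\propto\pi_x^\alpha$. For $\alpha=\infty$, we take a point mass at a mode. Substitution gives
$$V_\alpha(\pi)=P^\rho_\pi(w).\tag{1}$$

## III. A Critical Look at the Role of the Correlated Secret

The simplest correlated secret splits one value of $X$ into two. In the channel matrix, this repeats a row.

**Example 1.** Let
$$C=\begin{pmatrix}1&0&0&0\\0&\frac12&\frac12&0\\0&\frac12&0&\frac12\\0&0&\frac12&\frac12\end{pmatrix}.$$
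Repeat the first row and use the prior $u_5$. Every posterior is $u_2$, so every admissible pair leaks $\log\frac52$. For $\alpha$-leakage, the prior proportional to $(2^{1/\alpha},1,1,1)$ achieves this value on $C$ itself.

Now let $\gamma(\pi)$ be the optimal expected number of guesses. Take $V=1/(2\gamma-1)$ and $h(t)=-1/t$. This pair is admissible, and it averages $\gamma$ in the ordinary way.

Since $1/V(\pi)=\sum_{x,x'}\min(\pi_x,\pi_{x'})$, both $1/V(\pi)$ and $1/\widehat V[\pi,C]$ are linear once the order of the $\pi_x$ is fixed. Their ratio is therefore maximized by a prior that is uniform on a subset. Suppose the subset contains $j$ of the last three inputs. The ratio is $2(j+1)^2/(j^2+j+2)$ if it also contains the first input, and $2j/(j+1)$ otherwise. Hence
$$\mathcal L(\forall,C)=\log\tfrac{16}7<\log\tfrac52 .$$

**Example 2.** For $\alpha,\beta\in(1,\infty)$, take $V=V_\alpha$ and $h(t)=t^{\rho\beta}$. Then $\mathcal L^U$ is maximal $(\alpha,\beta)$-leakage, which is infinite on a noiseless bit [9, Thm. 1 and Rem. 1]. The capacity of that channel is $\log2$. In particular, Rényi local differential privacy, the case $\alpha=\beta$, is not the capacity of this pair.

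Thus [1, Thm. 3] needs a restriction. Its proof uses a lemma [1, App. A] that equates both the infimum and the supremum of an expected gain over $p_{U|X}$ with the value at $U=X$. That would make the expected gain independent of $p_{U|X}$.

## IV. Characterizing α-Leakage by Its Capacity

**Theorem 1.** For an admissible pair $(V,h)$, the following are equivalent.

- **(a)** For every channel, repeating a row leaves the capacity unchanged.
- **(b)** $\mathcal L(\forall,RC)\le\mathcal L(\forall,C)$ for all channels $R$ and $C$ of compatible sizes.
- **(c)** $\mathcal L^U(C)=\mathcal L(\forall,C)$ for every channel $C$.
- **(d)** For some $\alpha\in(0,\infty]$, $V=V_\alpha$ and $h$ is an affine image of $f_\alpha$.

*Proof.* Statements (b) and (c) are equivalent by Definition 2. Repeating a row and deleting a row are both pre-processings, so (b) implies (a).

That (d) implies (b) is known [8], [11], [12], and we recall the argument. For $\alpha\ne1,\infty$,
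$$\mathcal L(\pi,C)=\frac1\rho\log\sum_y\Big(\sum_xw_xC_{x,y}^\alpha\Big)^{1/\alpha},$$
where the escort $w$ ranges over all distributions as $\pi$ does. By Jensen's inequality, the value for $(w,RC)$ is at most the value for $(wR,C)$. For $\alpha<1$, both Jensen's inequality and the sign of $\rho$ are reversed. For $\alpha=1$, (b) follows from data processing for mutual information. For $\alpha=\infty$, it follows from $\mathcal L(\forall,C)=\log\sum_y\max_xC_{x,y}$.

The new implication, from (a) to (d), is proved in Section V. ∎

For admissible pairs, additivity and the post-processing inequality are therefore consequences of (a). The theorem applies, for example, to the entropies $H_{t,\tau}$ of [18] with $t$ finite and $\tau(\{0\})=0$. These have $V=\exp(-\int H_\alpha\,d\tau(\alpha))$ and $h(v)=v^{-t}$, and they include Hayashi's conditional entropy. Among them, only Arimoto's satisfy (a).

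We now specialize to the probability gain $g(w,x)=w_x$ of [1], where $w$ ranges over distributions and $V_{f,g}(\pi)=\sup_wM^f_\pi(w)$. Up to signs, [1] requires $f$ to be continuous, strictly increasing and concave, and $h$ to be either equal to $f$ or increasing and convex. We regard both as functions on $(0,1]$ and read $f(0)$ as a limit.

**Corollary 1.** For this gain and such $f$ and $h$, generalized maximal leakage equals generalized capacity on all channels if and only if $f$ and $h$ are affine images of the same $f_\alpha$, with $\alpha\in(0,\infty]$.

*Proof.* The supremum may be restricted to $w$ of full support. Hence $f\circ V_{f,g}$ is a bounded supremum of linear functions on each simplex. It is therefore convex and continuous [24, Thm. 10.2]. It ignores labels and zeros, and Jensen's inequality gives $V_{f,g}(u_n)=1/n$. So $(V_{f,g},h)$ is admissible.

Sufficiency follows from Theorem 1 and the identity $V_{f_\alpha,g}=V_\alpha$ [1, Thm. 4]. For necessity, Theorem 1 makes $h$ an affine image of some $f_\alpha$, which settles the case $h=f$.

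If $h$ is convex, then $\alpha=\infty$ and $V_{f,g}(\pi)=\max_x\pi_x$. On the segment from $u_n$ to a point mass, this maximum is affine and covers $[1/n,1]$. Convexity of $f\circ V_{f,g}$ then makes $f$ convex, and hence affine. ∎

**Corollary 2.** Suppose that, for an admissible pair, the leakage about $U$ is at most the leakage about $X$ for every joint law with $U-X-Y$. Then the leakage is Shannon mutual information.

*Proof.* Condition (c) holds, so the leakage is $\alpha$-leakage. Suppose $\alpha\neq1$. Let $Y=X$ have law $\pi\propto(2^\rho,1)$, and let $U$ split the first value evenly in two. The leakage about $U$ is $\log2$, whereas the leakage about $X$ is $H_\alpha(\pi)<\log2$. ∎

Sibson mutual information satisfies the inequality in Corollary 2 [25]. For orders other than one, it is therefore not the leakage of any admissible pair. Within this class, that confirms a suspicion expressed in [1, Sec. VII].

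**Remark 1.** If $h\circ V$ is convex, then $h(\widehat V[\pi,RC])$ is convex in $R$, so deterministic $R$ suffice in Definition 2. For such pairs, $\mathcal L^U(C)$ is the supremum of the capacities of the channels obtained from $C$ by repeating rows. This is the form of [1, Thm. 3] that remains valid for them.

## V. From Repeated Rows to Rényi Entropy

In this section and in Appendices A and B, $(V,h)$ is admissible and satisfies (a). Rows may thus be repeated any number of times without changing the capacity.

Splitting inputs into equally likely copies is the shattering device of [7]. The idea that merging coordinates should force an $\ell_p$ structure goes back to Bohnenblust [22], who assumes an exact merging identity for norms. Here the identities must be derived.

### A. Exact Identities from Balanced Partitions

We identify a partition $\mathcal P$ of the input alphabet with the channel that reveals the cell of the input.

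**Lemma 1.** If $\mathcal P$ has $m$ cells, then $\widehat V[\pi,\mathcal P]\le mV(\pi)$ for every $\pi$.

*Proof.* The channel $\mathcal P$ is the noiseless channel on $m$ symbols with repeated rows. Its capacity is therefore $\log m$. ∎

Put $\ell(t)=h(1)-h(t)$, which is nonnegative and strictly decreasing. For a nonnegative vector $z$ with sum $|z|$, define
$$G(z)=|z|\,\ell\big(V(z/|z|)\big),\qquad G(0)=0.$$
The function $G$ is continuous in each dimension and positively homogeneous. If $\pi_A$ is the unnormalized restriction of $\pi$ to $A$, then
$$\ell\big(\widehat V[\pi,\mathcal P]\big)=\sum_{A\in\mathcal P}G(\pi_A).\tag{2}$$
If $z$ has at most $d$ entries, then
$$0\le G(z)\le|z|\,\ell(1/d),\tag{3}$$
with equality on the right when $z$ has $d$ equal entries. Finally, let
$$s(d)=d(d+1)\Big[h\big(\tfrac1d\big)-h\big(\tfrac1{d+1}\big)\Big]>0$$
be the slope of $h$ between $1/(d+1)$ and $1/d$.

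**Lemma 2.** For any integers $d_1,\dots,d_J\ge2$, not necessarily distinct, there are $a_1,\dots,a_J>0$ with the following properties.

1. $a_i\,s(d_i-1)\le a_j\,s(d_j)$ for all $i$ and $j$.
2. Let $k_j\ge0$ be integers with $\sum_jk_j/d_j=1$. Normalize the vector that has $k_j$ entries of *type* $j$, each equal to $a_j$. If $\pi$ is the result and $p_j$ is its total mass on type $j$, then
$$V(\pi)=M^h_p(1/d_1,\dots,1/d_J).$$

The proof is in Appendix A. It uses a random choice among many partitions with the same number of cells. After rows are repeated, a uniform prior attains the bound of Lemma 1. By (a), a single prior on the original inputs must then attain that bound for all the partitions at once.

**Lemma 3.** The sequence $s$ is nondecreasing, and $s(2d)\le Ks(d)$ for some constant $K$ and all $d$.

*Proof.* Monotonicity is Lemma 2(1) with $J=1$.

For $n\ge4$, apply Lemma 2 with $(d_1,d_2)=(2n,8n)$ and $(k_1,k_2)=(n,4n)$. The resulting $\pi$ has $V(\pi)\le1/(2n)$. Partition type 1 into singletons, and type 2 into at most $n/2$ cells of size at most 16. Lemma 1 bounds the posterior vulnerability by $3/4$. By (2) and (3),
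$$\ell(3/4)\le p_2\,\ell(1/16)\le\frac{4a_2}{a_1}\,\ell(1/16).$$
Thus $a_1/a_2\le K_0$, with $K_0$ independent of $n$. Lemma 2(1) now gives $s(8n-1)\le K_0s(2n)$.

For $d\ge8$, take $n=\lfloor d/2\rfloor$. Then $2n\le d$ and $2d\le8n-1$, so $s(2d)\le K_0s(d)$. Enlarging the constant covers $d<8$. ∎

### B. The Order α

The next lemma says that, along a sequence of small scales, the $h$-mean becomes a power mean. We use factorials so that $n/t$ is eventually an integer for each rational $t>0$.

**Lemma 4.** There are a real $\rho\le1$ and an infinite set $\mathcal N$ of factorials such that the following hold as $n\to\infty$ in $\mathcal N$.

1. $nM^h_p(t/n)\to P^\rho_p(t)$, uniformly over all $p$ and all $t$ with entries in a fixed compact subset of $(0,\infty)$.
2. For rational $t>0$, both $s(n/t)/s(n)$ and $s(n/t-1)/s(n)$ tend to $t^{\rho-1}$.

The proof is in Appendix B. From now on, $\alpha=1/(1-\rho)\in(0,\infty]$.

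### C. Comparison with α-Vulnerability

**Lemma 5.** $\widehat V[\Delta]\le\widehat V_\alpha[\Delta]$ for every hyper $\Delta$.

*Proof.* We first show that, for a partition $\mathcal P$ with $m$ cells,
$$\widehat V[\pi,\mathcal P]\le mV_\alpha(\pi).\tag{4}$$
Let $a$ be any prior on the same alphabet. Append an independent uniform variable on $n$ points, and reveal it together with the cell. The posteriors are unchanged up to labels, so Lemma 1 gives
$$\widehat V[a,\mathcal P]\le mn\,V(a\otimes u_n).\tag{5}$$

If $\alpha=\infty$, then $\pi\otimes u_n$ is majorized by $u_r$, where $r=\lfloor n/\max_x\pi_x\rfloor$. Taking $a=\pi$ in (5) and letting $n\to\infty$ proves (4).

If $\alpha<\infty$, continuity lets us assume that $\pi$ has full support and a rational escort $w$. For large $n\in\mathcal N$, apply Lemma 2 with $d_j=n/w_j$. Scale the resulting vector $a^{(n)}$ to have sum one. By Lemmas 2(1) and 4(2),
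$$\limsup_n\frac{a^{(n)}_i}{a^{(n)}_j}\le\Big(\frac{w_i}{w_j}\Big)^{1/\alpha}=\frac{\pi_i}{\pi_j}\qquad\text{for all }i,j.$$
Hence $a^{(n)}\to\pi$. Lemma 2(2) with every $k_j=n$, followed by Lemma 4(1) and (1), gives
$$nV(a^{(n)}\otimes u_n)=nM^h_{a^{(n)}}(w/n)\longrightarrow P^\rho_\pi(w)=V_\alpha(\pi).$$
Passing to the limit in (5) proves (4).

Now let $\Delta=(p_y,\delta^y)_y$ and $v_y=V_\alpha(\delta^y)$. Choose positive integers $m_y$ with sum $m$, and put $q_y=m_y/m$. Let $\pi$ be the concatenation, over $y$, of $m_y$ copies of $p_y\delta^y/m_y$. Applying (4) to the partition into these copies gives
$$\widehat V[\Delta]\le mV_\alpha(\pi)=P^{\alpha-1}_p\big((p_yv_y/q_y)_y\big).$$
Let $q_y$ tend to $p_yv_y^\rho/Z$, where $Z=\sum_yp_yv_y^\rho$. The right side tends to
$$Z\,P^{\alpha-1}_p(v^{1/\alpha})=P^\rho_p(v)=\widehat V_\alpha[\Delta].$$
This identity also holds at $\alpha=1$ and $\alpha=\infty$. ∎

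**Lemma 6.** Fix $k$ and $\varepsilon>0$. For all sufficiently large $N$, if $\mathcal B$ is a partition into $N$ blocks of size $k$, then
$$\widehat V_\alpha[\pi,\mathcal B]\le(1+\varepsilon)NV(\pi)\qquad\text{for every }\pi.$$

*Proof.* On each block, let $w$ be the escort of the conditional distribution. On a block of mass zero, use any distribution. Then $\sum_xw_x=N$, and (1) gives $\widehat V_\alpha[\pi,\mathcal B]=P^\rho_\pi(w)$.

For an integer $Q\ge2$, set $t_x=(\lfloor Qw_x\rfloor+1)/Q\ge w_x$. These numbers lie in a fixed set of $Q+1$ positive rationals, and $\sum_xt_x\le N(1+k/Q)$. By Lemma 4, we can fix $n\in\mathcal N$, depending only on $Q$, such that every $n/t_x$ is an integer and
$$nM^h_\pi(t/n)\ge(1-1/Q)P^\rho_\pi(t).$$

Group the inputs sharing a value $t_x$ into cells of size $n/t_x$, with at most one smaller cell for each value. There are at most $\sum_xt_x/n+Q+1$ cells. The posterior on the cell of $x$ has vulnerability at least $t_x/n$. Lemma 1 therefore gives
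$$(1-1/Q)\,\widehat V_\alpha[\pi,\mathcal B]\le nM^h_\pi(t/n)\le\big[N(1+k/Q)+n(Q+1)\big]V(\pi).$$
Choose $Q$ large, and then $N$ large. ∎

### D. Completing the Proof of Theorem 1

Let $\Delta=(p_y,\delta^y)_y$ be a hyper on $\mathbb Z_k$ in which some $\delta^{y_0}$ is a point mass. Put $v_y=V_\alpha(\delta^y)$ and $\Lambda=k\widehat V_\alpha[\Delta]$. We show that Lemma 5 is an equality for $\Delta$.

*A channel realizing $\Delta$.* Let $C$ draw $y\sim p$ and then $W\sim\delta^y$, independently of the input $X\in\mathbb Z_k$, and output $(y,X+W)$. Then $\widehat V[u_k,C]=\widehat V[\Delta]$.

The pair $(V_\alpha,f_\alpha)$ satisfies (a), so Lemma 1 applies to it. Fix $y$ and a prior $\pi$, and partition the pairs $(X,W)$ by their sum. The posterior $\alpha$-vulnerability given $y$ is then at most $kV_\alpha(\pi\otimes\delta^y)=kV_\alpha(\pi)v_y$. For $y_0$, this bound reads $1\le kV_\alpha(\pi)$, which is strict unless $\pi=u_k$. Taking the power mean over $y$ gives
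$$\widehat V_\alpha[\pi,C]\le\Lambda V_\alpha(\pi),\qquad\text{strictly unless }\pi=u_k.\tag{6}$$

*A lower bound on capacity.* Let $C_N$ have inputs $(i,x)$, with $1\le i\le N$ and $x\in\mathbb Z_k$. It reveals $i$ and sends $x$ through $C$. Replace every row by $n$ copies and use the uniform prior. Up to labels, the posterior is $\delta^y\otimes u_n$ with probability $p_y$.

For large $n$, Lemma 6 gives $V(\delta^y\otimes u_n)\ge v_y/((1+\varepsilon)n)$. By (a) and Lemma 4(1),
$$e^{\mathcal L(\forall,C_N)}\ge\lim_{n\in\mathcal N}Nkn\,M^h_p\Big(\frac{v}{(1+\varepsilon)n}\Big)=\frac{N\Lambda}{1+\varepsilon}.$$
Since $\varepsilon$ is arbitrary,
$$e^{\mathcal L(\forall,C_N)}\ge N\Lambda.\tag{7}$$

*An upper bound on capacity.* A prior for $C_N$ consists of weights $q_i$ and conditional priors $\pi^i$ on $\mathbb Z_k$. By Lemma 6, for large $N$ its leakage is at most $\log((1+\varepsilon)N\Gamma)$, where
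$$\Gamma=\frac{M^h_q\big((\widehat V[\pi^i,C])_i\big)}{P^\rho_q\big((V_\alpha(\pi^i))_i\big)}.$$
By (7), the supremum of $\Gamma$ over all finite families $(q_i,\pi^i)$ is at least $\Lambda$.

This supremum is attained. Indeed, $\Gamma$ is a continuous function of the point
$$\sum_iq_i\Big(h(\widehat V[\pi^i,C]),\ f_\alpha(V_\alpha(\pi^i))\Big).$$
That point ranges over the convex hull of a compact subset of $\mathbb R^2$, and this hull is compact.

*Equality.* Take a maximizing family with all $q_i>0$. The numerator of $\Gamma$ is $\widehat V$ of the $q$-mixture of the hypers $[\pi^i,C]$. Lemma 5 and (6) give $\Gamma\le\Lambda$, strictly unless every $\pi^i$ equals $u_k$. Hence every $\pi^i$ equals $u_k$, and
$$k\widehat V[\Delta]=\Gamma=\Lambda=k\widehat V_\alpha[\Delta].$$

Any hyper is a limit of hypers of this kind: add a point mass and let its weight tend to zero. Thus $\widehat V=\widehat V_\alpha$ on all hypers. Hypers with one component give $V=V_\alpha$. Since $V_\alpha$ takes every value in $(0,1]$, the means $M^h$ and $P^\rho$ agree on that interval. Fact (M1) gives (d). ∎

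## VI. On the Assumptions

Without NORM there are other solutions, even with ordinary averaging and unbounded entropy.

**Proposition 1.** Let $V(\pi)=\max\{\|\pi\|_\infty,\frac12\|\pi\|_2\}$ and $h(t)=t$. This pair satisfies CNTY, MAJ and (a), and $V(u_n)\to0$. However, $V$ is not a function of $H_\alpha$ for any $\alpha\in(0,\infty]$.

The proof is in Appendix C.

**Remark 2.** The mean form of $\widehat V$ cannot be dropped either. Shannon entropy paired with the Augustin–Csiszár conditional entropy [20] has the Rényi capacity as its capacity [12]. That pair therefore satisfies (b).

**Remark 3.** Two limiting cases outside Definition 1 fail (a).

- If $\widehat V$ is the maximum of the $V(\delta^y)$, a noiseless bit has capacity $\log2$. Repeating one row raises this to $\log3$.
- At $\alpha=0$, Arimoto leakage is the logarithm of the support size of the prior divided by the largest support size of a posterior. The channel of Example 1 then has capacity $\log2$, and repeating its first row raises this to at least $\log\frac52$.

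## VII. Conclusion

Among admissible measures, the capacity covers every correlated secret exactly when the leakage is $\alpha$-leakage for some $\alpha\in(0,\infty]$. For every other admissible measure, some channel has its capacity increased by repeating a single row. The same condition determines both Rényi entropy and Arimoto's way of conditioning it.

The proof uses channels of unbounded size. We leave open the classification on a bounded alphabet, and the classification of the unnormalized solutions illustrated by Proposition 1.

## Appendix A: Proof of Lemma 2

*Step 1: one prior is optimal for all balanced partitions.* For $N\ge1$, let the input alphabet be a disjoint union of blocks $B_1,\dots,B_J$, with $|B_j|=Nd_j$. Give each element of $B_j$ type $j$ and weight $1/d_j$. The total weight is $m=JN$.

Call a partition *balanced* if every cell has weight one. It then has $m$ cells. A *pure* cell consists of $d_j$ elements of one type $j$. Partitions into pure cells exist and are balanced.

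Let $C$ choose a balanced partition uniformly at random, independently of the input, and output the partition and the cell of the input. Put $L=\prod_jd_j$, and replace each row of type $j$ by $L/d_j$ copies. Under the uniform prior on these $mL$ inputs, every posterior is uniform on $L$ points. The leakage is $\log m$.

By (a), some prior $\pi^N$ on the original inputs has $\widehat V[\pi^N,C]\ge mV(\pi^N)$. The left side is the $h$-mean of the numbers $\widehat V[\pi^N,\mathcal P]$ over balanced $\mathcal P$. By Lemma 1, each of these is at most $mV(\pi^N)$. They must therefore all equal $mV(\pi^N)$. In particular, $V(\pi^N)\le1/m$. Lemma 1 and (2) now give
$$\sum_{A\in\mathcal P}G(\pi^N_A)\le\sum_{A\in\mathcal Q}G(\pi^N_A)\tag{8}$$
for every balanced $\mathcal P$ and every partition $\mathcal Q$ with $m$ cells.

*Step 2: many inputs have nearly equal mass.* Put
$$D=\sum_jd_j,\qquad T=4D,\qquad \eta=\frac{\ell(1/2)}{D\,\ell(1/T)}.$$
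Suppose that exactly $r$ inputs have $N\pi^N_x\ge\eta$. Make them singletons. Group the other inputs into at most $N/4+1$ cells of size at most $T$. These other inputs have total mass at most $D\eta$.

By (2) and (3), this partition has posterior vulnerability at least $1/2$. Lemma 1 gives
$$\tfrac12\le(r+N/4+1)/m,\qquad\text{so}\qquad r\ge N/4-1.$$

At most $N/8$ inputs have $N\pi^N_x>8$. Thus some block has at least $(N/8-1)/J$ inputs with $N\pi^N_x\in[\eta,8]$. Every block has at least $N$ inputs with $N\pi^N_x\in[0,8]$.

Divide $[0,8]$ into $\lfloor\sqrt N\rfloor$ equal intervals and apply the pigeonhole principle in each block. In the distinguished block, use only the values in $[\eta,8]$. Along a subsequence of $N$, this gives sets $S_j^N\subseteq B_j$ and numbers $a_j\ge0$ such that
$$|S_j^N|\to\infty,\qquad\max_{x\in S_j^N}|N\pi^N_x-a_j|\to0,\qquad\max_ja_j\ge\eta.$$

*Step 3: an exchange inequality.* Let $z$ be a finite vector whose entries of type $j$ all equal $a_j$, their number being a multiple of $d_j$. Let $\mathcal P$ be a balanced partition of its coordinates. Let $\mathcal Q$ be any partition of them with the same number of cells.

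For large $N$, identify the coordinates of type $j$ with distinct elements of $S_j^N$. Extend $\mathcal P$ and $\mathcal Q$ by one common partition of the remaining inputs into pure cells. Apply (8), cancel the common cells, multiply by $N$, and pass to the limit. Homogeneity and continuity of $G$ give
$$\sum_{A\in\mathcal P}G(z_A)\le\sum_{A\in\mathcal Q}G(z_A).\tag{9}$$
If $\mathcal Q$ is also balanced, equality holds by symmetry.

*Step 4: the two assertions.* Take $d_i(d_i-1)$ coordinates of type $i$ and a further $d_j(d_j+1)$ of type $j$, where $i=j$ is allowed. Let $\mathcal P$ consist of pure cells. Let $\mathcal Q$ split the first group into $d_i$ cells of size $d_i-1$, and the second into $d_j$ cells of size $d_j+1$.

Both partitions have $d_i+d_j$ cells. By the equality case of (3), inequality (9) becomes
$$0\le-a_i\,s(d_i-1)+a_j\,s(d_j).$$
This is assertion 1. Choosing $i$ with $a_i>0$ also shows that every $a_j$ is positive.

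For assertion 2, let $b$ be the unnormalized vector in the statement, and let $z$ consist of $L$ copies of $b$. The partition into copies is balanced, and so is a partition into pure cells. Equality in (9) gives
$$L\,G(b)=\sum_jLk_ja_j\,\ell(1/d_j).$$
Dividing by $L|b|$ yields $\ell(V(\pi))=\sum_jp_j\ell(1/d_j)$, as required. ∎

## Appendix B: Proof of Lemma 4

*Step 1: a limiting generator.* We use a rescaling argument of the kind familiar from regular variation. Let $\bar h$ interpolate $h$ linearly between the points $1/d$. By Lemma 3, $\bar h$ is concave. For $0<t\le n$, define
$$\phi_n(t)=\frac{n}{s(n)}\big[\bar h(t/n)-h(1/n)\big],\qquad h_n(t)=\frac{n}{s(n)}\big[h(t/n)-h(1/n)\big].$$

The concave function $\phi_n$ vanishes at $1$ and has slope $s(d)/s(n)$ on $[n/(d+1),n/d]$. On a fixed compact subinterval of $(0,\infty)$, the ratio $d/n$ stays between positive constants for large $n$. By Lemma 3, so do these slopes.

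The Arzelà–Ascoli theorem and a diagonal argument give an infinite set $\mathcal N$ of factorials along which $\phi_n\to\phi$ locally uniformly. The limit $\phi$ is continuous, concave and strictly increasing.

The increasing functions $h_n$ and $\phi_n$ agree at the points $n/d$, whose spacing on compact intervals is $O(1/n)$. Hence $h_n\to\phi$ locally uniformly as well. If the entries of $t$ lie in a compact interval $I$, then
$$\big|\phi(M^{h_n}_p(t))-\phi(M^\phi_p(t))\big|\le2\sup_I|h_n-\phi|.$$
It follows that, with the uniformity stated in the lemma,
$$nM^h_p(t/n)=M^{h_n}_p(t)\longrightarrow M^\phi_p(t).\tag{10}$$

*Step 2: the limit dominates fixed scales.* Fix a positive probability vector $p$ and positive rationals $t_1,\dots,t_J$. Let $\nu$ be a positive integer such that every $\nu/t_j$ is an integer. We claim that
$$\nu M^h_p(t/\nu)\le M^\phi_p(t).\tag{11}$$

For large $n\in\mathcal N$, apply Lemma 2 with $d_j=n/t_j$. By Lemmas 2(1) and 3, the ratios $a_i/a_j$ are bounded independently of $n$. Therefore the numbers
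$$r_j^*=\frac n\nu\cdot\frac{p_jt_j/a_j}{\sum_ip_it_i/a_i}$$
all tend to infinity. Round each up or down to an integer $r_j$, keeping the sum equal to $n/\nu$.

Put $k_j=r_j\nu/t_j$, so that $\sum_jk_j/d_j=1$. The distribution $\pi$ of Lemma 2(2) has type masses $p^{(n)}_j\propto r_ja_j/t_j$. Thus $p^{(n)}\to p$, and
$$V(\pi)=M^h_{p^{(n)}}(t/n).$$

Split type $j$ into $r_j$ cells of size $\nu/t_j$. There are $n/\nu$ cells in total, and each posterior is uniform. Lemma 1 gives
$$\nu M^h_{p^{(n)}}(t/\nu)\le nM^h_{p^{(n)}}(t/n).$$
Letting $n\to\infty$ and using (10) proves (11).

*Step 3: homogeneity.* For rational $\lambda>0$, apply (11) with $\nu=n/\lambda$, where $n\in\mathcal N$ is large. By (10),
$$M^\phi_p(\lambda t)\le\lambda M^\phi_p(t).$$
Replacing $(\lambda,t)$ by $(1/\lambda,\lambda t)$ gives the reverse inequality. Continuity extends the equality to all positive real $\lambda$ and $t$.

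By (M1) and (M2), $\phi$ is an affine image of $t^\rho$ for some real $\rho\neq0$, or of $\log t$, in which case we put $\rho=0$. Since $\phi$ is increasing and concave, $\rho\le1$ and $\phi'(t)=ct^{\rho-1}$ with $c>0$. Assertion 1 now follows from (10).

When concave functions converge pointwise on an open interval, their one-sided derivatives converge to the derivative of the limit wherever it exists [24, Thm. 24.5]. At a rational $t$, for large $n\in\mathcal N$, the left and right derivatives of $\phi_n$ are $s(n/t)/s(n)$ and $s(n/t-1)/s(n)$. Both tend to $ct^{\rho-1}$. Taking $t=1$ gives $c=1$, which proves assertion 2. ∎

## Appendix C: Proof of Proposition 1

The function $V$ is a symmetric norm that ignores zero entries. This gives CNTY and MAJ, and clearly $V(u_n)\to0$. By homogeneity,
$$e^{\mathcal L(\forall,C)}=\max\Big\{\sum_yV\big((z_xC_{x,y})_x\big):z\ge0,\ V(z)\le1\Big\}.$$

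Repeating rows cannot decrease this maximum. For the converse, let $z$ be feasible for a channel obtained from $C$ by repeating rows. Put $\mu_x=\frac14\sum_uz_u^2$, summed over the copies $u$ of $x$. Then $\sum_x\mu_x\le1$.

Set $\mu'_x=\min\{\frac14,\lambda\mu_x\}$, with $\lambda\ge1$ chosen so that $\sum_x\mu'_x=1$. If no such $\lambda$ exists, take it so large that $\mu'_x=\frac14$ whenever $\mu_x>0$. The vector $z'_x=2\sqrt{\mu'_x}$ is feasible for $C$. Also $z'_x\ge z_u$ for every copy $u$ of $x$, so no $\ell_\infty$ term decreases.

Fix $y$ and put $c_x=C_{x,y}^2$. Let $A$ be the largest $c_x$ with $\mu'_x=\frac14$, or zero if there is none. The old squared $\ell_2$ term is $\sum_x\mu_xc_x$. If it is at most $A$, the new $\ell_\infty$ term covers it. Otherwise $\sum_x\mu'_x=1$, and
$$\sum_x\mu'_xc_x-A=\sum_x\mu'_x(c_x-A)\ge\lambda\sum_x\mu_x(c_x-A)\ge\sum_x\mu_xc_x-A.$$
In that case the new $\ell_2$ term covers it. This proves (a).

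On three points, $V=\|\cdot\|_\infty$. For finite $\alpha$, some distribution $(t,\frac{1-t}2,\frac{1-t}2)$ with $t>\frac12$ has the same $H_\alpha$ as $u_2$, but a different $V$.

For $\alpha=\infty$, compare $u_{16}$ with a distribution that has one entry $\frac1{16}$ and the remaining mass spread sufficiently thinly. Their min-entropies agree, but their vulnerabilities are $\frac18$ and $\frac1{16}$. ∎
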